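# Sharp detection boundary for the derivative effect in the generalized functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized functional linear model with derivative has conditional mean $g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\}$. We ask how large the contribution of the derivative must be before a sample can reveal it. For smooth $\beta,\gamma$, this contribution reduces to two endpoint coefficients. We assume a known Sobolev bound on the parameter, together with moment and nondegeneracy conditions on $X$. We determine the local one-sided detection boundary, including its constant, and construct a test that attains it without knowledge of the law of $X$. The boundary is explicit for two classes of stationary Gaussian predictors. For a polynomially decreasing spectral density, it is a power of $n$ whose constant involves a finite trigonometric product. For a class of analytic predictors, it is a power of $\log\log n/\log n$, and its constant does not depend on the level, the required power or the exponential family.

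*AMS subject classifications:* 62J12, 62G10, 62G20

*Keywords:* Generalized functional linear model, Derivative effect, Minimax test, Sharp constant

## 1. Introduction

Functional data analysis deals with samples whose elements are curves. General accounts are given by Ramsay and Silverman [18] and Ferraty and Vieu [7]. A smooth curve can be differentiated, and in applications such as spectrometry its derivative is routinely used as a predictor.

We consider a scalar response $Y$ and a curve $X$ in the Sobolev space $W=H^1[0,1]$. The generalized functional linear model (GFLM) states that $E(Y|X)=g\{\langle X,\phi\rangle_{L^2}\}$; see [5,16,19]. Extending the linear model of Mas and Pumo [15], Ahmedou, Marion and Pumo [1] introduced the model with derivative (GFLMD),

$$E(Y|X)=g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\}. \tag{1}$$

They obtained rates for spline estimators and compared predictions numerically. We study a question raised by their extension: what is the smallest departure of the GFLMD from the GFLM that $n$ observations can detect?

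Hooker and Shang [9] observed that integration by parts turns a smooth derivative term into an ordinary integral plus multiples of $X(0)$ and $X(1)$. They proposed $F$-tests for these two coefficients in the linear model and studied them by simulation. They did not give an optimality theory, and they noted that their bias correction needed theoretical grounding.

Other results concern neighbouring problems. Kneip et al. [13] prove identifiability and convergence rates for interior points of impact. In generalized linear models without an integral term, the coefficients of such points can be estimated at rate $n^{-1/2}$ [17]. Minimax rates for linear functionals of the slope are given, up to constants, in [4,10].

For regression with Gaussian errors and fixed design, Donoho [6] and Armstrong and Kolesár [2] express optimal inference on a linear functional through a modulus of continuity. Asymptotic extensions to other error laws are also given in [2]. We use their principle. Here, however, the regression functions need not form a convex set, and the information depends on both the unknown parameter and the unknown law of $X$. The modulus also has to be computed.

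We assume that the parameter lies in a known Sobolev ball of integer order $s\ge0$, and we consider one-sided alternatives near a GFLM in the interior of this ball. We prove three results.

1. Under moment and nondegeneracy conditions, with no assumption on the eigenvalue decay of the covariance, we find the asymptotically exact detection boundary. One test attains it at all such GFLMs simultaneously.
2. For a centered stationary Gaussian predictor with positive continuous spectral density asymptotic to $c_f|\xi|^{-2r}$, the boundary has order $n^{-(2s+1)/(4r+4s)}$. We find its constant for every real $r>3/2$.
3. For a centered Gaussian predictor with squared-exponential covariance, and for related analytic predictors, there is a sharp threshold of order $(\log\log n/\log n)^{2s+1}$.

The second result rests on an extremal problem on the half-line, which we solve by Wiener–Hopf factorization. For integer orders it is closely related to the inequalities of Kalyabin [11] and Lunev and Oridoroga [14], whose constants appear on the diagonal of the matrix (14) below. For $s=0$ it is a filtering problem, whose constant also appears, for rougher signals, in [12]. To our knowledge, the formula for real $r$ and general $s$ is new, as are the sharp detection boundaries.

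Section 2 describes the model and its identifiable parameter. Section 3 gives the test and the main results, and Section 4 some numerical values. The proofs are in Section 5, and Section 6 contains final remarks.

## 2. The derivative effect and its identifiability

As in [1,20], the law of $Y$ given $X$ is

$$\exp\{\mathbf b_1(\eta)y+\mathbf b_2(\eta)\}\,\nu(dy),$$

where $\eta\in\mathbb R$ is the linear predictor in (1). The measure $\nu$ is not concentrated at one point, $\mathbf b_1$ is of class $C^2$, and $\mathbf b_1'>0$. The mean is $g=-\mathbf b_2'/\mathbf b_1'$, the variance is $V=g'/\mathbf b_1'$, and the Fisher information is $w=\mathbf b_1'g'$. We write $\mu_4$ for the fourth central moment. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Some restriction on the parameters is necessary.

**Proposition 1.** *Fix $n$ and a law of $X$ on $W$. A test with level $\alpha$ at every GFLM with $\phi\in C^\infty[0,1]$ has power at most $\alpha$ at every $(\beta,\gamma)\in W\times L^2$.*

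Fix an integer $s\ge0$ and let $\beta\in H^{s+2}$, $\gamma\in H^{s+1}$. Integration by parts, as in [9], gives

$$\eta=\theta(X):=\int_0^1\phi X+a_0X(0)+a_1X(1), \tag{2}$$

where $\theta=(\phi,a_0,a_1)$ and

$$\phi=\beta-\beta''-\gamma',\qquad a_0=-(\beta'+\gamma)(0),\qquad a_1=(\beta'+\gamma)(1).$$

Every $\theta\in\mathbb H=H^s\times\mathbb R^2$ occurs: take $\beta$ equal to the constant $a_0+a_1+\int\phi$ and $\gamma(t)=-a_0+\int_0^t(\beta-\phi)$. The functional (2) is that of a GFLM exactly when $a_0=a_1=0$. We therefore call $(a_0,a_1)$ the *derivative effect*.

Give $\mathbb H$ the Hilbert norm

$$\|\theta\|^2=\sum_{j=0}^s\|\phi^{(j)}\|_{L^2}^2+a_0^2+a_1^2 .$$

For a known $R>0$, put

$$\Theta=\{\theta:\|\theta\|\le R\},\qquad \Theta_0=\{\theta\in\Theta:a_0=a_1=0\}.$$

Define $\iota:W\to\mathbb H$ by $h(x)=\langle h,\iota x\rangle$. Write $Z=\iota X$, $e=(0,0,1)$ and $\|h\|_X^2=E\,h(X)^2$. For an operator $A$, write $A[h]=\langle Ah,h\rangle$. Our assumptions are the following.

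**(A1)** The random variable
$$M=2+\|X\|_W+\sup_{\theta\in\Theta}\big(\mathbf b_1'+|\mathbf b_1''|+g'+|g''|+1/w+\mu_4\big)(\theta(X))$$
has moments of all orders.

**(A2)** There is a constant $C$ such that $E\,h(X)^8\le C\|h\|_X^8$ for all $h\in\mathbb H$.

**(A3)** $\|h\|_X>0$ for all nonzero $h\in\mathbb H$.

Condition (A1) holds for every family above when $\|X\|_W$ is bounded. By Fernique's theorem, it also holds for Gaussian $X$ in the normal, logistic and Poisson models. Condition (A2) holds for Gaussian $X$. Condition (A3) says that $\theta$ is identifiable.

## 3. Test and detection boundary

Fix a level $\alpha$ and a required power $1-\alpha'$, with $\alpha,\alpha'\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $d=z_\alpha+z_{\alpha'}$. We test against $a_1>0$. Arbitrary signs and both endpoints are treated in Section 3.3.

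### 3.1. The test

Put $n_1=\lceil n/\log n\rceil$, $n_2=n-n_1$ and $\lambda=1/(n\log n)$. Take a smallest $n_1^{-1/3}$-net in $\Theta$ for the norm $\sup\{h(x):\|x\|_W\le1\}$. Let $\tilde\theta$ maximize over this net the likelihood of the first $n_1$ observations. With $\tilde\eta_i=\tilde\theta(X_i)$, set

$$A=\lambda I+\frac1{n_2}\sum_{i>n_1}w(\tilde\eta_i)\,Z_i\otimes Z_i,\qquad
\mathcal C=\{\theta\in\Theta:A[\theta-\tilde\theta]\le n^{-1/2}\}.$$

Let $\hat L>0$ be the diameter of $\mathcal C$ in $\mathbb H$, and let $\sigma(k)=(A[k]/n_2)^{1/2}$. In a fixed dense sequence of nonzero elements of $\mathbb H$, take the first $k$ that minimizes

$$\mathcal R(k)=\hat L\,\|e-Ak\|+d\,\sigma(k)$$

within a factor $1+1/n$. Define

$$\hat a=a_1(\tilde\theta)+\frac1{n_2}\sum_{i>n_1}k(X_i)\,\mathbf b_1'(\tilde\eta_i)\{Y_i-g(\tilde\eta_i)\},$$

$$\underline a_n=\hat a-\sup_{\theta\in\mathcal C}\langle e-Ak,\tilde\theta-\theta\rangle-z_\alpha\sigma(k).$$

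The test rejects when $\underline a_n>0$.

Subtracting the largest possible bias comes from [2,6]. Linearizing the model before choosing the weights is in the spirit of [8], and maximizing over a preliminary confidence set is in the spirit of [3].

### 3.2. The boundary for general predictors

Let $\theta^0\in\Theta_0$ with $\|\theta^0\|<R$. Put $J=E\{w(\theta^0(X))Z\otimes Z\}$ and

$$\omega(\epsilon)=\sup\{a_1(h):\|h\|\le1,\ J[h]\le\epsilon^2\},$$

$$L=2\sqrt{R^2-\|\theta^0\|^2},\qquad \rho_n=L\,\omega\Big(\frac{d}{L\sqrt n}\Big). \tag{3}$$

A *local alternative of size $c$* is a sequence $\theta_n\in\Theta$ such that $\|\theta_n-\theta^0\|_X\to0$ and $a_1(\theta_n)\ge c\rho_n$ for large $n$. Tests $T_n$ have *asymptotic level $\alpha$* if $\limsup_n\sup_{\Theta_0}E_\theta T_n\le\alpha$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) We have $\limsup_n\sup_{\theta\in\Theta}P_\theta\{\underline a_n>a_1(\theta)\}\le\alpha$. In particular, the test has asymptotic level $\alpha$.*

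*For every $\theta^0\in\Theta_0$ with $\|\theta^0\|<R$, the following also hold.*

*(ii) If $c>1$, then $\liminf_nP_{\theta_n}(\underline a_n>0)\ge1-\alpha'$ for every local alternative of size $c$.*

*(iii) If $0<c<1$, there is a local alternative of size $c$ such that all tests of asymptotic level $\alpha$ satisfy*
$$\limsup_nE_{\theta_n}T_n\le\Phi(cd-z_\alpha)<1-\alpha'.$$
*If $c<1/2$, all the $\theta_n$ can be given the same slope function as $\theta^0$.*

*(iv) We have $\rho_n\to0$ and $n^{(2s+1)/(4s+4)}\rho_n\to\infty$.*

The tests in (iii) may depend on $\theta^0$ and on the law of $X$, while ours depends on neither. By (iv), the boundary is never of the parametric order $n^{-1/2}$.

### 3.3. Explicit boundaries

Now let $X$ be centered, stationary and Gaussian, with

$$E\,X(t)X(t')=\frac1{2\pi}\int_{\mathbb R}\exp\{i\xi(t-t')\}f(\xi)\,d\xi, \tag{4}$$

where $f$ is even, positive and continuous. In both theorems below $\int\xi^2f<\infty$, so $X$ has a version in $W$. Conditions (A2) and (A3) are automatic. We keep $\theta^0$ and $L$ as in (3), and put $\bar w=E\,w(\theta^0(X))$.

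**Theorem 2.** *Assume (A1), (4) and $f(\xi)\sim c_f|\xi|^{-2r}$ at infinity, with $c_f>0$ and real $r>3/2$. Put*

$$m=r+s,\qquad\tau=\frac{\pi}{2m},\qquad q=\frac{2s+1}{2m},\qquad p=1-q,$$

$$\kappa=\frac1{\sin\{(2s+1)\tau\}}\prod_{j=1}^s\frac{\cos^2(j\tau)}{\sin^2\{(s+j)\tau\}}. \tag{5}$$

*Then*

$$\rho_n\sim\frac{L^p}{\sqrt{\kappa\,p^pq^q}}\left(\frac{d^2}{\bar w\,c_f\,n}\right)^{q/2}. \tag{6}$$

**Theorem 3.** *Assume (A1), (4) and $-\log f(\xi)\asymp|\xi|^u$ at infinity, with $u>1$. Then*

$$\rho_n\sim L\,C_s\left\{2\Big(1-\frac1u\Big)\frac{\log\log n}{\log n}\right\}^{2s+1},\qquad
C_s=\frac{\sqrt{(2s)!\,(2s+1)!}}{s!}. \tag{7}$$

*Moreover, for each $c<1$ there is a local alternative of size $c$ against which every test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$.*

Theorem 2 covers Matérn covariances of index $r-1/2>1$. Squared-exponential covariances correspond to $u=2$ in Theorem 3, whatever their variance and length scale.

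**Remark (both signs and both endpoints).** The proofs apply unchanged to $-a_1$ and $\pm a_0$. Under (4), reflection of $[0,1]$ preserves both norms, so the four boundaries have the same asymptotic expression. Combine the four tests, each at level $\alpha/4$. The resulting test detects $\max(|a_0|,|a_1|)$ at the boundary obtained by replacing $z_\alpha$ with $z_{\alpha/4}$, and the lower bound of Theorem 1 still applies. Thus (7) is also the exact threshold for this problem. In Theorem 2, the upper and lower bounds differ by the factor

$$\{(z_{\alpha/4}+z_{\alpha'})/(z_\alpha+z_{\alpha'})\}^q. \tag{8}$$

## 4. Numerical values

The table evaluates the formulas of Theorem 2; it is not a simulation. The sample factor $2^{2/q}$ is the asymptotic increase in $n$ needed to halve the detectable effect. The last column uses level $0.05$ and power $0.8$.

| $r$ | $s$ | Rate | $\kappa$ | $(\kappa p^pq^q)^{-1/2}$ | Sample factor | Factor (8) |
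|---|---|---|---|---|---|---|
| 2 | 0 | $n^{-1/8}$ | 1.414 | 1.11 | 256 | 1.06 |
| 2 | 1 | $n^{-1/4}$ | 1 | 1.41 | 16 | 1.11 |
| 2 | 2 | $n^{-5/16}$ | 0.541 | 1.89 | 9.2 | 1.14 |
| 5/2 | 1 | $n^{-3/14}$ | 1.362 | 1.21 | 25.4 | 1.10 |
| 3 | 0 | $n^{-1/12}$ | 2 | 0.89 | 4096 | 1.04 |
| 3 | 1 | $n^{-3/16}$ | 1.848 | 1.02 | 40.3 | 1.08 |
| 3 | 2 | $n^{-1/4}$ | 1 | 1.41 | 16 | 1.11 |

A smoother slope improves the rate, whereas smoother curves worsen it.

## 5. Proofs

The letter $C$ denotes a positive constant that may change from line to line.

### 5.1. Proof of Proposition 1 and preliminary bounds

The functionals $x\mapsto\int\phi x$, $\phi\in C^\infty$, are dense in the dual of $W$, since only $x=0$ annihilates them all. Hence the predictor in (1) is a pointwise limit on $W$ of smooth GFLM predictors. The corresponding joint densities of the sample converge pointwise. Scheffé's lemma gives convergence in total variation, which proves Proposition 1. □

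Assume (A1)–(A3) from now on. The operator $E\,Z\otimes Z$ is compact and injective. For bounded sequences in $\mathbb H$, therefore,

$$\|h_n\|_X\to0\iff h_n\to0\text{ weakly}. \tag{9}$$

The Cauchy–Schwarz inequality gives, for each fixed $j$,

$$E\{M^j|h(X)|^l\}\le C\|h\|_X^l,\qquad1\le l\le4. \tag{10}$$

Taking $j=1$ and $l=2$, we find a constant $M_0$ with

$$E\{h(X)^2\mathbf 1_{M\le M_0}\}\ge\tfrac12\|h\|_X^2. \tag{11}$$

In particular, $J[h]\asymp\|h\|_X^2$, for any $\theta^0\in\Theta$. Since $1/\mathbf b_1'=g'/w$, the functions $w,|w'|,V,|V'|$ are at most $M^C$ on the interval $\{\theta(X):\theta\in\Theta\}$.

The log-likelihood ratio of $\eta'$ to $\eta$ is $\int_\eta^{\eta'}\mathbf b_1'(t)\{Y-g(t)\}dt$. The Kullback divergence is thus

$$K(\eta,\eta')=\int_\eta^{\eta'}\mathbf b_1'(t)\{g(t)-g(\eta)\}\,dt .$$

**Lemma 1.** *Under any sequence $\theta_n\in\Theta$, we have $\|\tilde\theta-\theta_n\|_X=O_P(n_1^{-1/3})=o_P(n^{-1/4})$.*

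**Proof.** We use the classical argument for maximum likelihood on a net. With $\psi(t)=a_1+\int_t^1\phi$,

$$\theta(x)=\{a_0+\psi(0)\}x(0)+\int\psi x'.$$

As $\theta$ ranges over $\Theta$, $\psi$ stays in a ball of $H^1$, whose $\epsilon$-entropy in $L^2$ is $O(1/\epsilon)$. For $\epsilon=n_1^{-1/3}$, the net therefore has at most $\exp(Cn_1\epsilon^2)$ points.

Let $\ell(\theta)$ be the log-likelihood ratio of $\theta$ to $\theta_n$ in the first subsample, and let $\theta^*$ be a net point nearest to $\theta_n$. By (10), $-E\ell(\theta^*)\le Cn_1\epsilon^2$. Also $E\ell(\theta^*)_+\le E\exp\ell(\theta^*)=1$. Hence $\ell(\theta^*)\ge-Tn_1\epsilon^2$ with probability at least $1-C/T$.

On $\{M\le M_0\}$, all predictors lie in a fixed compact interval. There the Hellinger affinity of the laws with parameters $\eta,\eta'$ is at most $1-(\eta-\eta')^2/C$, because the log-partition function has positive second derivative. By (11),

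$$E\exp\{\ell(\theta)/2\}\le\exp(-n_1\|\theta-\theta_n\|_X^2/C).$$

The probability that some net point with $\|\theta-\theta_n\|_X>T\epsilon$ has $\ell(\theta)\ge-Tn_1\epsilon^2$ is thus at most $\exp\{(C+T/2-T^2/C)n_1\epsilon^2\}$. Let $T\to\infty$. □

**Lemma 2.** *Let $\theta_n,\theta^0\in\Theta$ with $\|\theta_n-\theta^0\|_X\to0$. Put $S=J+\lambda I$ and $\bar Z=S^{-1/2}Z$. Then $E(M^j\|\bar Z\|^4)=o(n)$ for every $j$. If $\varpi(x)$ is either $w(\tilde\theta(x))$ or $\mathbf b_1'(\tilde\theta(x))^2V(\theta_n(x))$, then under $\theta_n$*

$$\sup_{h\ne0}\frac{\big|n_2^{-1}\sum_{i>n_1}\varpi(X_i)h(X_i)^2-J[h]\big|}{S[h]}=o_P(1).$$

**Proof.** Let $X^{[N]}$ be the piecewise linear interpolant of $X$ on $N$ equal intervals. It has the same endpoint values as $X$, so

$$\|Z-\iota X^{[N]}\|\le\|X-X^{[N]}\|_{L^2}\le\|X'\|_{L^2}/N.$$

The interpolants lie in a space of dimension $N+1$. The decreasing eigenvalues $\lambda_l$ of $J$ consequently satisfy $\sum_{l>N+1}\lambda_l\le CN^{-2}$. Taking $N\asymp\lambda^{-1/3}$ gives

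$$E\|\bar Z\|^2\le C\sum_l\frac{\lambda_l}{\lambda_l+\lambda}\le C\Big(N+\frac1{\lambda N^2}\Big)\le C\lambda^{-1/3}.$$

Minkowski's inequality and (A2), applied to the coordinates of $\bar Z$, give $E\|\bar Z\|^8\le C\lambda^{-4/3}$. Hence $E(M^j\|\bar Z\|^4)\le C\lambda^{-2/3}=o(n)$.

Condition on $\tilde\theta$. The operator $n_2^{-1}\sum\varpi(X_i)\bar Z_i\otimes\bar Z_i$ has Hilbert–Schmidt variance at most $E(M^C\|\bar Z\|^4)/n_2=o(1)$. For its mean, the Cauchy–Schwarz inequality and (10) give

$$\big|E\{\varpi(X)h(X)^2\mid\tilde\theta\}-J[h]\big|\le C\big(\|\tilde\theta-\theta^0\|_X+\|\theta_n-\theta^0\|_X\big)J[h].$$

Lemma 1 completes the proof. □

### 5.2. Proof of Theorem 1

*Expansion of the statistic.* By weak compactness and (9), every sequence in $\Theta$ has a subsequence converging in $\|\cdot\|_X$ to a point of $\Theta$. For both (i) and (ii), it therefore suffices to work under a sequence as in Lemma 2. Then $A[h]=\{1+o_P(1)\}S[h]$ uniformly in $h$.

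Put $\Delta=\theta_n-\tilde\theta$. Lemma 1 gives $A[\Delta]=o_P(n^{-1/2})$, so $P(\theta_n\in\mathcal C)\to1$. With $v=e-Ak$ and $\sigma=\sigma(k)$, Taylor's formula gives

$$\hat a-a_1(\theta_n)=-\langle v,\Delta\rangle+\Xi-\lambda\langle k,\Delta\rangle+Q, \tag{12}$$

where

$$\Xi=\frac1{n_2}\sum_{i>n_1}k(X_i)\mathbf b_1'(\tilde\eta_i)\{Y_i-g(\theta_n(X_i))\},\qquad
|Q|\le\frac1{n_2}\sum_{i>n_1}M_i^C|k(X_i)|\Delta(X_i)^2 .$$

The last two terms in (12) are $o_P(\sigma)$. Indeed, $|\lambda\langle k,\Delta\rangle|\le2R\sqrt{\lambda n_2}\,\sigma$. Also, using $1/w\le M$ and applying (10) conditionally on $\tilde\theta$,

$$|Q|\le A[k]^{1/2}\Big\{\frac1{n_2}\sum_{i>n_1}M_i^C\Delta(X_i)^4\Big\}^{1/2}=\sigma\,O_P(\sqrt n\,\|\Delta\|_X^2).$$

Condition on the first subsample and on all the curves. Then $k$ is fixed, and $\Xi/\sigma$ is a sum of independent centered variables. Its variance is at most $1+o_P(1)$ by Lemma 2. Since $k(X_i)^2\le S[k]\|\bar Z_i\|^2$, the sum of the fourth moments of its terms is at most

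$$O_P(1)\,n_2^{-2}\sum_{i>n_1}M_i^C\|\bar Z_i\|^4=o_P(1).$$

Pass to subsequences along which these error terms vanish almost surely. By Lyapunov's theorem, every conditional limit law is centered normal with variance in $[0,1]$. Thus

$$\limsup_nP(\pm\Xi>z\sigma)\le1-\Phi(z),\qquad z>0. \tag{13}$$

*Proof of (i).* On $\{\theta_n\in\mathcal C\}$, (12) gives $\underline a_n-a_1(\theta_n)\le\Xi-z_\alpha\sigma+o_P(\sigma)$. Apply (13).

*Proof of (ii).* On the same event,

$$\underline a_n\ge a_1(\theta_n)-\mathcal R(k)+\Xi+z_{\alpha'}\sigma+o_P(\sigma).$$

By (13), it suffices to prove $\mathcal R(k)\le\{1+o_P(1)\}\rho_n$.

If $\vartheta_n\in\Theta$ and $\|\vartheta_n-\theta^0\|_X\to0$, then (9) gives

$$\|\vartheta_n-\theta^0\|^2=\|\vartheta_n\|^2-\|\theta^0\|^2+o(1)\le L^2/4+o(1).$$

Since $\sup_{\theta\in\mathcal C}\|\theta-\theta^0\|_X=o_P(1)$, it follows that $\hat L\le L+o_P(1)$.

The support function of the intersection of two closed convex sets with a common interior point is the infimal convolution of their support functions. As $A$ is boundedly invertible, this yields

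$$\inf_k\mathcal R(k)=\sup\{a_1(h):\|h\|\le\hat L,\ A[h]\le d^2/n_2\}.$$

After division by a common factor $1+o_P(1)$, every $h$ in this set satisfies $\|h\|\le L$ and $J[h]\le d^2/n$. The supremum of $a_1$ under these two constraints is $\rho_n$.

*Proof of (iii).* By weak compactness, there is $h_n$ with $\|h_n\|\le L$, $J[h_n]\le d^2/n$ and $a_1(h_n)=\rho_n$. By (9), $h_n\to0$ weakly, so its two endpoint coefficients tend to zero. Let $\phi_n$ be its slope and put

$$\theta_n^-=\theta^0-t(\phi_n,0,0),\qquad\theta_n^+=\theta_n^-+ch_n,\qquad t=c/2.$$

Then $\limsup\|\theta_n^\pm\|^2\le\|\theta^0\|^2+t^2L^2<R^2$. If $c<1/2$, the same inequality holds with $t=c$, and $\theta_n^+$ then has the slope of $\theta^0$. In either case, for large $n$, $\theta_n^-\in\Theta_0$ and $\theta_n^+$ is a local alternative of size $c$.

Write $\eta_i^\pm=\theta_n^\pm(X_i)$ and $\delta_i=\mathbf b_1(\eta_i^+)-\mathbf b_1(\eta_i^-)$. The log-likelihood ratio is

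$$\ell_n=\sum_i\delta_i\{Y_i-g(\eta_i^-)\}-\sum_iK(\eta_i^-,\eta_i^+).$$

Both $\delta_i^2V(\eta_i^-)$ and $2K(\eta_i^-,\eta_i^+)$ equal

$$c^2w(\eta_i^-)h_n(X_i)^2+O(M_i^C|h_n(X_i)|^3).$$

We now use (10), $\|h_n\|_X=O(n^{-1/2})$ and $\|\theta_n^--\theta^0\|_X\to0$. Under $\theta_n^-$, the first sum in $\ell_n$ has variance $c^2nJ[h_n]+o(1)$, and the fourth moments of its terms sum to $O(1/n)$. The second sum has mean $c^2nJ[h_n]/2+o(1)$ and variance $O(1/n)$.

Every subsequence therefore has a further subsequence along which $\ell_n$ converges in law to $N(-\varsigma^2/2,\varsigma^2)$, with $0\le\varsigma\le cd$. The Neyman–Pearson lemma and Le Cam's third lemma [22] bound the limiting power by $\Phi(\varsigma-z_\alpha)$.

*Proof of (iv).* We have just seen that $\rho_n\to0$. Let $k_0$ be a smooth probability density supported in $(0,1)$, and put $h_b=(-b^{-1}k_0((1-\cdot)/b),0,1)$. As $b\to0$,

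$$\|h_b\|\le Cb^{-s-1/2},\qquad J[h_b]\le Cb\,E\int_{1-b}^1X'^2=o(b).$$

For any fixed $T$, take $b=T\epsilon^{1/(s+1)}$. For small $\epsilon$, the element $C^{-1}b^{s+1/2}h_b$ satisfies the constraints defining $\omega(\epsilon)$. Since $T$ is arbitrary, $\epsilon^{-(2s+1)/(2s+2)}\omega(\epsilon)\to\infty$. □

### 5.3. Two lemmas for the explicit constants

Define $\omega_X$ as $\omega$, with $\|h\|_X^2$ in place of $J[h]$.

**Lemma 3.** *If $X$ is centered Gaussian and $\theta^0\in\Theta_0$, then $\omega(\epsilon)\sim\omega_X(\epsilon/\sqrt{\bar w})$ as $\epsilon\to0$.*

**Proof.** There is equality if $\theta^0=0$. Otherwise write $h=t\theta^0+h^\perp$, with $h^\perp(X)$ independent of $\theta^0(X)$. Then

$$J[h]=t^2J[\theta^0]+\bar w\|h^\perp\|_X^2,\qquad\|h\|_X^2=t^2\|\theta^0\|_X^2+\|h^\perp\|_X^2.$$

If $h$ is feasible in either problem, then $t=O(\epsilon)$, and $h^\perp/(1+C\epsilon)$ is feasible in both. Finally, $a_1(h^\perp)=a_1(h)$. □

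Let $\mathcal H$ be the Hardy space of Laplace transforms of real functions in $L^2(0,\infty)$, with $\|F\|_{\mathcal H}^2=(2\pi)^{-1}\int|F(i\xi)|^2d\xi$. Powers of $z$ are principal values on $\operatorname{Re}z>0$. Call a pair $F,U\in\mathcal H$ *admissible* if $z^mF-U$ is a monic polynomial of degree $s$.

**Lemma 4.** *With the notation of Theorem 2, the minimum of $\|F\|_{\mathcal H}^2+\|U\|_{\mathcal H}^2$ over admissible pairs is $\kappa$.*

**Proof.** *Step 1: factorization.* Define the outer function

$$G(z)=\exp\Big\{-\frac1\pi\int_0^\infty\frac{z}{z^2+\xi^2}\log(1+\xi^{-2m})\,d\xi\Big\}$$

and put $\Lambda=z^m/G$. On the imaginary axis,

$$|\Lambda|^2=1+|z|^{2m},\qquad|G|^2+|\Lambda|^{-2}=1.$$

Comparison with the outer function $\{z/(1+z)\}^m$ gives $|\Lambda(z)|\asymp|1+z|^m$ throughout the half-plane.

We expand $G$ at infinity using

$$\frac{z}{z^2+\xi^2}=\sum_{j=0}^s\frac{(-1)^j\xi^{2j}}{z^{2j+1}}+(-1)^{s+1}\Big(\frac\xi z\Big)^{2s+2}\frac{z}{z^2+\xi^2}$$

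and

$$\int_0^\infty\xi^{l-1}\log(1+\xi^{-2m})\,d\xi=\frac{\pi}{l\sin l\tau},\qquad0<l<2m.$$

The even function $\chi(\xi)=\xi^{2s+2}\log(1+|\xi|^{-2m})$ belongs to $L^1(\mathbb R)\cap H^1(\mathbb R)$, so its cosine transform is integrable. The integral $\int_0^\infty z(z^2+\xi^2)^{-1}\chi(\xi)\,d\xi$ is the Laplace transform of that cosine transform, and is therefore bounded. Hence, uniformly in the half-plane,

$$\log G(z)=-\sum_{j=0}^s\frac{(-1)^jz^{-2j-1}}{(2j+1)\sin\{(2j+1)\tau\}}+O(|z|^{-2s-2}).$$

It follows that $G(z)=\mathcal G(1/z)+O(|z|^{-2s-2})$ at infinity, where $\mathcal G(t)=\sum_{l=0}^{2s+1}G_lt^l$ and $G_0=1$. The expansion of $\log G$ is odd, and $2i\arctan t=\log\{(1+it)/(1-it)\}$. Modulo $t^{2s+2}$, we thus have

$$\mathcal G(t)\mathcal G(-t)\equiv1,\qquad(1+it)\,\mathcal G(t\exp(i\tau))\equiv(1-it)\,\mathcal G(t\exp(-i\tau)).$$

The second identity gives $G_l\sin l\tau=-G_{l-1}\cos\{(l-1)\tau\}$. Up to sign, this is the classical recursion for Butterworth polynomials. Therefore

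$$G_{l+1}=-\frac{c_l}{\sin\{(l+1)\tau\}},\qquad c_l=(-1)^l\prod_{j=1}^l\cot j\tau,\qquad0\le l\le2s.$$

*Step 2: the minimizer for a given polynomial.* For a real monic polynomial $\Pi=\sum_{j=0}^s\pi_jz^j$, let $P$ be the polynomial part of $\mathcal G(1/z)\Pi(z)$. The map $\Pi\mapsto P$ is unitriangular, hence a bijection of the monic polynomials of degree $s$. The functions

$$F_\Pi=\Pi/\Lambda,\qquad U_\Pi=G\Pi-P$$

belong to $\mathcal H$ and satisfy $z^mF_\Pi-U_\Pi=P$.

Any other admissible pair with polynomial $P$ differs from this one by a pair $(F_1,z^mF_1)$ of elements of $\mathcal H$. In particular, $\Lambda F_1\in\mathcal H$. On the imaginary axis,

$$F_1\overline{F_\Pi}+z^mF_1\overline{U_\Pi}=\Lambda F_1\,\{\Pi(-z)-G(z)P(-z)\}.$$

The expression in braces is bounded and analytic in the half-plane. It is $O(1/|z|)$ because $\mathcal G(t)\mathcal G(-t)\equiv1$, so it belongs to $\mathcal H$. A product of two elements of $\mathcal H$ has integral zero on the axis. The difference is thus orthogonal to $(F_\Pi,U_\Pi)$, which is consequently the minimizer for $P$.

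*Step 3: its value.* On the axis,

$$|F_\Pi|^2+|U_\Pi|^2=|\Pi|^2-|P|^2-2\operatorname{Re}\{P(-z)U_\Pi(z)\}.$$

By Step 1, $P(-z)U_\Pi(z)$ is the sum of a polynomial, a term $\varrho/(1+z)$, and an analytic function bounded by $C|1+z|^{-2}$. Comparing coefficients of $z^{-1}$ gives

$$\varrho=\sum_{j,k=0}^s\pi_j\pi_k\sum_{l=0}^j(-1)^lG_{j-l}G_{k+1+l}.$$

Since $|F_\Pi|^2+|U_\Pi|^2$ is integrable, the polynomial terms in its expression cancel. The analytic remainder has integral zero by Cauchy's theorem. Since $\int(1+\xi^2)^{-1}d\xi=\pi$, the minimum for $P$ is $-\varrho$.

For $j,k\ge0$ with $j+k\le2s$, put

$$B_{jk}=\frac{c_jc_k}{\sin\{(j+k+1)\tau\}}, \tag{14}$$

and set $B_{-1,k}=0$. The identity $\cot x+\cot y=\sin(x+y)/(\sin x\sin y)$ gives $B_{jk}+B_{j-1,k+1}=-G_jG_{k+1}$ for $j\ge1$, and the case $j=0$ is immediate. The inner sum in $\varrho$ therefore telescopes, and

$$-\varrho=\sum_{j,k=0}^sB_{jk}\pi_j\pi_k.$$

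*Step 4: minimization over $\Pi$.* Step 3 also applies to every real polynomial of degree at most $s$, so this quadratic form is positive definite. Its minimum subject to $\pi_s=1$ is $\det(B_{jk})_{j,k\le s}/\det(B_{jk})_{j,k<s}$. The trigonometric form of Cauchy's determinant is

$$\det\Big(\frac1{\sin(x_j+x_k)}\Big)=\frac{\prod_{j<k}\sin^2(x_k-x_j)}{\prod_{j,k}\sin(x_j+x_k)}.$$

With $x_j=(j+\frac12)\tau$, the ratio equals

$$\frac{c_s^2}{\sin\{(2s+1)\tau\}}\prod_{j=1}^s\frac{\sin^2j\tau}{\sin^2\{(s+j)\tau\}}=\kappa.\qquad\square$$

### 5.4. Proof of Theorem 2

Put $x=\epsilon^2/c_f$. By Lemma 3, it suffices to prove

$$\omega_X(\epsilon)^2\sim\frac{x^q}{\kappa p^pq^q}. \tag{15}$$

To $h=(\phi,a_0,1)$ and $b>0$, associate the measure

$$\mu=\delta_0+\varphi(t)\,dt+a_0\delta_{1/b},\qquad\varphi(t)=b\,\phi(1-bt)\quad(0<t<1/b).$$

Hats denote Laplace transforms. Let $F_b=(z+b)^{-r}\hat\mu$, and let $U_b$ be the transform of $\varphi^{(s)}\mathbf 1_{(0,1/b)}$. Both belong to $\mathcal H$. The function $f_1(\xi)=c_f^{-1}(1+\xi^2)^rf(\xi)$ is bounded above and away from zero, and tends to one at infinity. A change of variables gives

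$$\frac{b^{1-2r}}{c_f}\|h\|_X^2=\frac1{2\pi}\int|F_b(i\xi)|^2f_1(\xi/b)\,d\xi,\qquad
b^{2s+1}\|\phi^{(s)}\|_{L^2}^2=\|U_b\|_{\mathcal H}^2. \tag{16}$$

*Upper bound in (15).* We claim that

$$\liminf_{b\to0}\ \inf_{a_1(h)=1}\big\{c_f^{-1}b^{1-2r}\|h\|_X^2+b^{2s+1}\|h\|^2\big\}\ge\kappa. \tag{17}$$

Consider a sequence along which $b\to0$ and the expression in braces has a finite limit. By (16), we may assume that $F_b\to F$ and $U_b\to U$ weakly in $\mathcal H$. Then $F_bf_1(\cdot/b)^{1/2}\to F$ weakly in $L^2$ of the axis. The limit is therefore at least $\|F\|_{\mathcal H}^2+\|U\|_{\mathcal H}^2$.

Let $D$ denote distributional differentiation. On $(-\infty,1/b)$, the distribution $D^s\mu-\varphi^{(s)}\mathbf 1_{(0,1/b)}$ equals $P_b(D)\delta_0$ for a monic polynomial $P_b$ of degree $s$. The transform of this distribution is $z^s(z+b)^rF_b-U_b$, which converges on the axis to $z^mF-U$ in the sense of tempered distributions.

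The distributions $P(D)\delta_0$, with $P$ monic of degree $s$, form a closed finite-dimensional affine set. Hence $z^mF-U=P$ on the axis for such a $P$. This identity extends to the half-plane, because $(1+z)^{-m}(z^mF-U-P)\in\mathcal H$. The pair $(F,U)$ is thus admissible, and Lemma 4 proves (17).

If $\|h\|\le1$ and $\|h\|_X\le\epsilon$, then (17) gives

$$\{\kappa-o(1)\}\,a_1(h)^2\le b^{1-2r}x+b^{2s+1}.$$

For $b^{2m}=xp/q$, the right side is $x^q/(p^pq^q)$.

*Lower bound in (15).* Let $(F,U)$ attain the minimum in Lemma 4, with polynomial $P$. We first approximate it by a pair coming from a compactly supported measure.

Choose $k_1\in C_c^\infty(0,\infty)$ with integral one and vanishing moments of orders $1,\dots,\lceil m\rceil$. Put $\Omega_\delta(z)=1-\hat k_1(z/\delta)$. Let $U_1\in\mathcal H$ be the transform of a compactly supported function, and define

$$\hat\mu=z^{-s}\Omega_\delta\,(P+U_1).$$

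The function $\Omega_\delta(P+U_1)$ is the transform of a compactly supported distribution whose moments of order less than $s$ vanish. Its $s$-fold primitive $\mu$ therefore has compact support in $[0,\infty)$. Moreover,

$$z^s\hat\mu=P+\tilde U,\qquad\tilde U=\Omega_\delta U_1-\hat k_1(z/\delta)P\in\mathcal H.$$

Hence $\mu=\delta_0+\varphi\,dt$, where $\varphi\in H^s(0,\infty)$ and $\varphi^{(s)}$ has transform $\tilde U$.

For fixed $\delta$, the function $z^{-m}\Omega_\delta$ is bounded. Letting $U_1\to U$ thus gives $z^{-r}\hat\mu\to\Omega_\delta F$ in $\mathcal H$. As $\delta\to0$, $\Omega_\delta\to1$ boundedly almost everywhere on the axis, and $\|\hat k_1(\cdot/\delta)P\|_{\mathcal H}=O(\sqrt\delta)$. We can therefore make $E_1+E_2$ arbitrarily close to $\kappa$, where

$$E_1=\|z^{-r}\hat\mu\|_{\mathcal H}^2,\qquad E_2=\|\tilde U\|_{\mathcal H}^2.$$

Both numbers are positive, since $\mu\ne0$ and $\varphi$ has compact support and integral $-1$.

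Fix such a $\mu$. For small $b$, it is associated with an element $h_b\in\mathbb H$ with $a_1(h_b)=1$. By (16) and dominated convergence,

$$\|h_b\|_X^2\sim c_fb^{2r-1}E_1,\qquad\|h_b\|^2\sim b^{-2s-1}E_2.$$

Choose $b^{2m}=xE_2/E_1$, so that $\|h_b\|_X/\|h_b\|\sim\epsilon$. Normalizing $h_b$ and using the weighted arithmetic–geometric mean inequality, we obtain

$$\liminf_{\epsilon\to0}x^{-q}\omega_X(\epsilon)^2\ge\frac1{E_1^qE_2^p}\ge\frac1{p^pq^q(E_1+E_2)}.$$

This proves (15). □

### 5.5. Proof of Theorem 3

Let $\mathcal P_N$ be the space of polynomials of degree less than $N$, and put

$$\omega_N^*=\operatorname{dist}(e,\iota\mathcal P_N)=\max\{a_1(h):\|h\|\le1,\ h=0\text{ on }\mathcal P_N\}.$$

**Lemma 5.** *As $N\to\infty$, $\omega_N^*\sim C_sN^{-2s-1}$.*

**Proof.** Let $\mathcal Y=\{(1-t)^st^{s+1}v(t):v\in\mathcal P_{N-s-1}\}$, with the $L^2$ norm. Let $D_N$ be the norm on $\mathcal Y$ of the functional $y\mapsto y^{(s)}(1)=(-1)^ss!\,v(1)$.

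The orthonormal Jacobi polynomials $v_j$ for the weight $(1-t)^{2s}t^{2s+2}$ on $[0,1]$ satisfy $v_j(1)^2\sim2j^{4s+1}/\{(2s)!\}^2$; see [21, (4.1.1) and (4.3.3)]. Thus

$$D_N^2=(s!)^2\sum_{j<N-s-1}v_j(1)^2\sim N^{4s+2}/C_s^2.$$

For $y\in\mathcal Y$, integration by parts gives

$$h(y^{(s)})=a_1y^{(s)}(1)+(-1)^s\int\phi^{(s)}y. \tag{18}$$

Since $y^{(s)}\in\mathcal P_N$, it follows that $\omega_N^*\le1/D_N$.

Conversely, take $a_1=1$ and choose $\phi^{(s)}\in\mathcal Y$, of norm $D_N$, so that (18) vanishes on $\mathcal Y$. The space $\{y^{(s)}:y\in\mathcal Y\}$ is the common kernel in $\mathcal P_N$ of the functionals $v\mapsto v(0)$ and $v\mapsto\int t^jv$, $0\le j<s$. By adjusting $a_0$ and adding to $\phi$ a polynomial of degree less than $s$, we therefore obtain an element $h_N$ that vanishes on all of $\mathcal P_N$.

Every weak limit point of $h_N/\|h_N\|$ annihilates all polynomials, and so is zero. By compactness of the Sobolev embedding, the endpoint coefficients and the derivatives of order less than $s$ contribute $o(\|h_N\|^2)$ to $\|h_N\|^2$. Hence $\|h_N\|\sim D_N$. □

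Put $\upsilon=1-1/u$ and

$$N_\epsilon=\frac{\log(1/\epsilon)}{\upsilon\log\log(1/\epsilon)},\qquad N=\lfloor\zeta N_\epsilon\rfloor,$$

where $\zeta>0$ is fixed. Then $N^{\upsilon N}=\epsilon^{-\zeta+o(1)}$ and $C^N=\epsilon^{o(1)}$. Write $\check h(\xi)=h(\exp(i\xi\,\cdot))$, so that $\|h\|_X^2=(2\pi)^{-1}\int|\check h|^2f$. If $\|h\|\le1$, the measure defining $h$ has total variation at most $\sqrt3$.

First let $\zeta>1$, and let $h$ attain $\omega_N^*$. Taylor's formula gives $|\check h(\xi)|\le\sqrt3|\xi|^N/N!$. Since $\int\xi^{2N}f\le C^NN^{2N/u}$, we get $\|h\|_X\le C^NN^{-\upsilon N}\le\epsilon$ for small $\epsilon$. Hence $\omega_X(\epsilon)\ge\omega_N^*$.

Next let $1/2<\zeta<1$, and suppose that $\|h\|\le1$ and $\|h\|_X\le\epsilon$. Put $T=N^{1/u}$. Since $f\ge C^{-N}$ on $[-T,T]$, the function $y\mapsto\check h(Ty)$ has $L^2[-1,1]$ norm at most $C^N\epsilon$. On this interval it differs from its Taylor polynomial of degree $2N-1$ by at most

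$$\sqrt3\,T^{2N}/(2N)!\le C^NN^{-2\upsilon N}\le\epsilon.$$

Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $2N$ are at most $C^N$ times its $L^2$ norm on a fixed interval. Therefore

$$|h(t^j)|\le C^N\epsilon\,j!\,T^{-j}\le C^N\epsilon N^{\upsilon N}=\epsilon^{1-\zeta+o(1)},\qquad j<N.$$

Let $\iota v$ be the projection of $e$ on $\iota\mathcal P_N$, so that $\|\iota v\|\le1$. Markov's inequality for polynomials in $L^2$ gives

$$\|v\|_{L^2}^2=\langle(v,0,0),\iota v\rangle\le\|v\|_{H^s}\le CN^{2s}\|v\|_{L^2}.$$

The coefficients of $v$ are thus at most $C^N$, and

$$a_1(h)=\langle h,e-\iota v\rangle+h(v)\le\omega_N^*+\epsilon^{1-\zeta+o(1)}.$$

Letting $\zeta\to1$ from both sides and using Lemma 5, we obtain $\omega_X(\epsilon)\sim C_sN_\epsilon^{-2s-1}$. Lemma 3 now gives (7).

Finally, replacing $d$ by $1/\log n$ in (3) does not change this equivalent. Given $c<1$, repeat the proof of Theorem 1(iii) with this replacement and with some $c'\in(c,1)$. It produces a local alternative of size $c$ for which $\varsigma=0$. The limiting power is then at most $\alpha$. □

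## 6. Concluding remarks

With smooth coefficients, the derivative adds only two identifiable parameters to the GFLM. They are hard to detect because a slope concentrated near an endpoint can imitate them. For the analytic predictors of Theorem 3, this imitation keeps the boundary logarithmic, so failure to reject the GFLM is weak evidence that the derivative effect is small.

The results are asymptotic and assume fully observed curves and known $s$ and $R$. Proposition 1 shows that some restriction of this kind is unavoidable. The net estimator was chosen for its short proof. It may be replaced by any estimator computed from the first subsample that takes values in $\Theta$ and has error $o_P(n^{-1/4})$ in $\|\cdot\|_X$, uniformly over $\Theta$. In the setting of Theorem 2, the exact constant for alternatives of unknown sign and endpoint remains open; we have determined it only within the factor (8).
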